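# From Mean Length to Maximum Length in Lossy Compression with Lipschitz Distortion, and a Linear Lower Bound for Coverings by $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** As its order $t$ grows, the normalized cumulant generating function of codeword lengths passes from the mean length to the maximum length. We prove a converse for lossy compression that follows this passage by accounting for the overlap of distortion balls. It applies to memoryless sources generated from a Gaussian variable, with a distortion that is bounded, nondegenerate and Lipschitz in that variable. Every prefix code then has pointwise redundancy above $\frac12\ln n+\ln N$ with probability at least $e^{-CN}$, for $1\le N\le cn$.

For the uniform source on the circle, with a Lipschitz difference distortion at an interior level and excess distortion probability $\epsilon$, we deduce that the optimal cost is $nR(D)+\frac12\ln n+\ln N+O(1)$, uniformly in $1\le N=\min\{t,\ln(1/\epsilon)\}\le n$. The greedy code attains this value. At $t=\infty$ and $\epsilon=0$ the redundancy is $\frac32\ln n+O(\ln\ln n)$.

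The same argument shows that, for each fixed $1\le p<\infty$, every covering of $\mathbb R^n$ by translates of an $\ell_p$ ball has density at least $c_pn$. This extends the order of the Coxeter–Few–Rogers bound from the Euclidean ball to all these bodies, including the cross-polytope.

## I. Introduction

Campbell [1] measured a variable-length code by the normalized cumulant generating function of its lengths. Courtade and Verdú [2] bounded this cost for lossy codes through the $D$-tilted information.

The starting point of this paper is the work of Saito and Matsushima [3]. They allowed a positive excess distortion probability, introduced a Rényi entropy-based quantity, and built a code by choosing distortion balls greedily. Their single-letter evaluation concerns $t\downarrow0$. They also asked how their approach, which uses balls around reproduction words, is related to the usual one, which uses balls around source words.

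The two approaches separate when $t$ is large. The cost is then governed by the rare source words that a long list of balls still misses. Once the probabilities of the balls sum to more than one, volume counting cannot show that any such word exists. We show that they persist until this sum has order $n$. The contributions are:

1. a converse on pointwise redundancy for continuous memoryless sources satisfying conditions (A1)–(A3) below;
2. the fundamental limit for the uniform source on the circle, within a constant for $1\le\min\{t,\ln(1/\epsilon)\}\le n$ and within $O(\ln\ln n)$ above that range;
3. a lower bound $c_pn$ on the translative covering density of the $\ell_p$ ball, for every fixed $p\in[1,\infty)$.

Section II gives the definitions and Section III reviews earlier results. Sections IV and V contain the non-asymptotic and asymptotic theorems. They are proved in Section VI and discussed in Section VII.

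## II. Problem Formulation

Let $X^n$ be i.i.d., and let $d_n(x^n,y^n)=\sum_{l}d(x_l,y_l)$. A code consists of a possibly stochastic encoder into finite binary strings and a deterministic decoder, whose output is $Y^n$. We work in nats, so a string of $k$ bits has length $\ell=k\ln2$.

**Definition 1.** The cost of order $t>0$ of a code is $\frac1t\ln\mathbb E[e^{t\ell}]$. For $t=\infty$ it is the essential supremum of $\ell$. The infimum of the cost over codes with
$$\mathbb P[d_n(X^n,Y^n)>nD]\le\epsilon\tag{1}$$
is $nR^*(n,D,\epsilon,t)$. The infimum over prefix codes is $nR^*_{\rm p}(n,D,\epsilon,t)$.

**Definition 2** ([3]). $G^{D,\epsilon}_{1/(1+t)}(X^n)$ is the infimum of the Rényi entropy $H_{1/(1+t)}(Y^n)$ over countably valued $Y^n$ satisfying (1).

Assigning shorter strings to more probable values of $Y^n$, and applying Campbell's inequality to prefix codes, gives
$$nR^*\le G^{D,\epsilon}_{1/(1+t)}(X^n)\le nR^*_{\rm p}.\tag{2}$$

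Let $Y^\star$ attain the rate-distortion function $R(D)$, and let $\lambda=-R'(D)$. We use the $D$-tilted information $\jmath$ of [4], [5] and the associated information density:
$$\jmath(x)=-\ln\mathbb E\,e^{\lambda(D-d(x,Y^\star))},\qquad \imath(x,y)=\jmath(x)+\lambda(D-d(x,y)).$$
Write $\imath_n(x^n,y^n)=\sum_l\imath(x_l,y_l)$.

**Definition 3.** The pointwise redundancy of a code is
$$\Delta=\ell-\imath_n(X^n,Y^n)=\ell-\sum_l\jmath(X_l)+\lambda\big(d_n(X^n,Y^n)-nD\big).$$

When $\epsilon=0$, $\Delta$ is almost surely a lower bound on $\ell-\sum_l\jmath(X_l)$, the quantity studied by Kontoyiannis [4].

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n,t,\epsilon,N$ or the code.

## III. Previous Study

For finite alphabets, Saito and Matsushima [3] showed that the first two terms of (2) differ by $O(\ln n)$. Their *greedy code* repeatedly picks the ball $\{x^n:d_n(x^n,y^n)\le nD\}$ that contains the most probability not yet covered.

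**Remark 1.** Lemma 4 of [3] asserts that the greedy output distribution majorizes all feasible ones. This can fail. For a uniform source on six points with balls $\{1,2,3\}$, $\{4,5,6\}$, $\{2,3,4,5\}$ and $\epsilon=0$, the greedy distribution $(\frac23,\frac16,\frac16)$ does not majorize $(\frac12,\frac12)$. The inequalities (2) do not need that lemma. Theorem 2 below recovers an approximate form of it on the circle.

Logarithmic terms have recently been determined in two settings. Tan [6] obtained the third-order term $\frac12\ln n+O(1)$ for fixed-length coding of finite-alphabet sources at fixed $\epsilon\in(0,1)$. Fan [7] showed, under regularity conditions, that the redundancy in mean length of prefix codes at $\epsilon=0$ is $\frac12\ln n+O(1)$ if $\jmath$ is constant and $\ln n+O(1)$ otherwise. Both converses bound one ball or cell at a time. Neither addresses the regime in which $t$ and $\ln(1/\epsilon)$ both grow.

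The extreme case of that regime is a covering problem. Let $\theta(K)$ be the infimum of the lower densities of coverings of $\mathbb R^n$ by translates of a convex body $K$. Rogers [8] proved $\theta(K)\le Cn\ln n$, and this order is now known to be attainable by lattices [9]. Coxeter, Few and Rogers [10] proved $\theta(K)\ge cn$ for the Euclidean ball, by a dissection into simplices that relies on Euclidean geometry. We know of no earlier lower bound growing with $n$ for an $\ell_p$ ball with fixed $p\ne2$. For partial coverings of the sphere, Hoehner and Kur [11] treated $e^{o(\sqrt n)}$ antipodal caps by Šidák's inequality.

## IV. Non-Asymptotic Analysis

### A. Preliminary: Avoiding Many Small Sets

Let $\varphi(s)=\log_2(1+e^{-s})$. This function is decreasing and satisfies
$$\varphi(0)=1,\qquad|\varphi'|\le\varphi,\qquad0\le\varphi''\le\varphi.\tag{3}$$
For a standard Gaussian vector $G^n$, put $P_uf(x)=\mathbb Ef(x+\sqrt{u/n}\,G^n)$.

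**Definition 4.** Fix $b>0$ and $r>1$. A finite family of functions $S_i:\mathbb R^n\to\mathbb R$ is *regular* if it satisfies one of the following.

- **(L)** Every $S_i$ has the form $\sum_ls_{il}(x_l)$, with each $s_{il}$ $b$-Lipschitz.
- **(S)** Every $S_i$ is $b\sqrt n$-Lipschitz, and $S_i(x)-\frac12x^{\mathsf T}\Theta_ix$ is concave for some $\Theta_i\succeq0$ with $\operatorname{tr}\Theta_i^r\le b^{2r}n$.

The function $f_i=\varphi(S_i)$ is at least one on $\{S_i\le0\}$, the set to be avoided. Given $U,\kappa>0$, define
$$m(u)=\sum_iP_{U-u}\big[(P_uf_i)^2\big](0),\qquad\omega(u)=\sqrt u\,e^{\kappa u/2}\qquad(0\le u\le U).$$

**Lemma 1.** There are $c_0,C_0>0$, depending only on $b,r,\kappa$, with the following property. Suppose that the family is regular, that $P_Uf_i(0)\le\frac18$ for every $i$, and that
$$\omega(U)m(U)+\int_0^U\omega(u)m(u)\,du\le\mu\le c_0n.\tag{4}$$
Then there is a random vector $\xi\in\mathbb R^n$ such that

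- (a) $\mathbb P[S_i(\xi)>0\text{ for all }i]\ge\frac34$;
- (b) the relative entropy of the law of $\xi$ with respect to $\mathcal N(0,\frac UnI)$ is at most $C_0\mu$;
- (c) $\mathbb P[\|\xi\|_\infty>\delta]\le2ne^{-n\delta^2/(4U)}$ for all $\delta>0$.

*Proof:* See Section VI-A. ∎

**Remark 2.** The proof runs a Brownian motion whose variance is reduced in dangerous directions. This idea comes from discrepancy theory, in particular from Lovett and Meka [12]. The use of covariance matrices with unit diagonal is related to vector colorings [13], and the entropy estimate is that of Eldan, Mikulincer and Zhai [14]. Here these tools are applied to nonlinear constraints, which need not be convex or symmetric.

### B. Non-Asymptotic Converse

We impose three conditions.

- **(A1)** $X=T(G)$ for a standard Gaussian variable $G$. The distortion $d$ is bounded, and $g\mapsto d(T(g),y)$ is $L$-Lipschitz for every $y$.
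- **(A2)** $\jmath$ is defined, $0<\lambda<\infty$, and $\mathbb E\,e^{\imath(X,y)}\le1$ for every $y$.
- **(A3)** $\inf_y\operatorname{Var}\imath(X,y)>0$.

For example, (A1) holds for a density bounded away from zero on a compact interval, with $d(x,y)=|x-y|^p$, $p\ge1$, and $y$ in that interval. The inequality in (A2) is Csiszár's optimality condition [15], [5]. Condition (A3) excludes uninformative reproduction letters. Some such condition is needed: if $\imath(\cdot,y)\equiv0$, the code whose only reproduction is $(y,\dots,y)$ has $\Delta=0$.

**Theorem 1.** Under (A1)–(A3) there are $c,C>0$ such that the following holds. For every finite or countable list of words $y_i^n$, all numbers $\ell_i$ with $\sum_ie^{-\ell_i}\le1$, and every $1\le N\le cn$,
$$\mathbb P\Big[\ell_i-\imath_n(X^n,y_i^n)>\tfrac12\ln n+\ln N\ \text{ for all }i\Big]\ge e^{-CN}.\tag{5}$$

*Proof:* See Section VI-B. ∎

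Kraft's inequality and the choice $N=\min\{t,cn\}$ give the following consequence.

**Corollary 1.** Under (A1)–(A3), for all large $n$, every prefix code satisfies
$$\frac1t\ln\mathbb E[e^{t\Delta}]\ge\frac12\ln n+\ln\min\{t,n\}-C\qquad(t\ge1).$$
In particular, $\operatorname{ess\,sup}\Delta\ge\frac32\ln n-C$.

## V. Asymptotic Analysis

### A. The Uniform Source on the Circle

Let $X$ be uniform on $\mathbb R/\mathbb Z$, which is also the reproduction alphabet. Let $d(x,y)=\rho(x-y)$, where $\rho\ge0$ is Lipschitz, and assume $\min\rho<D<\int\rho$.

Let $v_n$ be the probability of a distortion ball. Let $\pi^*(M)$ be the infimum of the probability left uncovered by $M$ balls, and let $\pi^{\rm gr}(M)$ be the probability left uncovered by the first $M$ greedy balls.

**Theorem 2.** In this setting there are $c_1,C_1,C>0$, depending only on $\rho$ and $D$, such that the following hold for all large $n$.

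(a) If $Mv_n\le c_1n$, then
$$e^{-C_1Mv_n}\le\pi^*(M)\le\pi^{\rm gr}(M)\le e^{-Mv_n}.\tag{6}$$

(b) Let $t\in[1,\infty]$, $\epsilon\in[0,1/e]$ and $N=\min\{t,\ln(1/\epsilon)\}$. If $\Lambda$ is any of the three quantities in (2), then
$$\ln\min\{N,n\}-C\ \le\ \Lambda-nR(D)-\tfrac12\ln n\ \le\ \ln\min\{N,n\ln n\}+C.\tag{7}$$
For $N\le n\ln n$, the upper bound is attained by a deterministic prefix code built on the greedy list.

*Proof:* See Section VI-C. ∎

**Remark 3.** The last inequality in (6) holds for every $M$. Hence $\pi^{\rm gr}(\lceil C_1M\rceil)\le\pi^*(M)$ whenever $Mv_n\le c_1n$. In this range the greedy list majorizes every other list after its index is dilated by a constant.

### B. Coverings by $\ell_p$ Balls

**Theorem 3.** For every $p\in[1,\infty)$ there is $c_p>0$ such that the unit ball $B_p^n$ of $\ell_p^n$ satisfies
$$\theta(B_p^n)\ge c_pn\qquad\text{for all }n.$$

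*Proof:* See Section VI-D. ∎

Together with [8], [9], this determines the translative and the lattice covering densities of these bodies within a factor $O(\ln n)$.

## VI. Proof of Main Results

### A. Proof of Lemma 1

Replace $S_i(x)$, $U$, $\kappa$ by $S_i(x/b)$, $b^2U$, $\kappa/b^2$. This multiplies the left side of (4) by at most $\max\{b,b^3\}$, so we may assume $b=1$. Set $\gamma=1$ in case (L) and $\gamma=1-1/r$ in case (S).

**Step 1: Covariance matrices.** For $0\le\alpha\le\frac12$, call a positive definite matrix $\Sigma$ *$\alpha$-admissible* if

- in case (L), $\Sigma$ has unit diagonal and $\Sigma\preceq(1+2\alpha)I$;
- in case (S), $\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le\alpha n$.

In either case the eigenvalues $\sigma_j$ of $\Sigma$ satisfy
$$\|\Sigma^{1/2}-I\|_{\rm HS}^2\le\sum_j|\sigma_j-1|\le4\alpha n,\tag{8}$$
where in case (L) we used $\operatorname{tr}\Sigma=n$.

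Let $A\succeq0$ satisfy $\max_lA_{ll}\le\alpha$ in case (L), or $\operatorname{tr}A\le\alpha n$ in case (S). We claim that there is an $\alpha$-admissible $\Sigma(A)$, depending smoothly on $A$, with
$$\Sigma(A)^{-1}\succeq A.\tag{9}$$

In case (S), take $\Sigma(A)=(I+A)^{-1}$.

In case (L), maximize $\ln\det\Sigma-\operatorname{tr}(A\Sigma)$ over positive definite matrices with unit diagonal. This convex set is bounded. The objective has a negative definite Hessian and tends to $-\infty$ at the boundary. So there is a unique maximizer, and it is smooth in $A$.

At the maximizer, $\Sigma^{-1}-A$ is diagonal. Since $(\Sigma^{-1})_{ll}\ge1/\Sigma_{ll}=1$, its diagonal entries are at least $1-\alpha$. Thus $\Sigma^{-1}\succeq A+(1-\alpha)I$, which proves the claim.

**Step 2: Differential inequalities.** Let $u>0$ and $g=P_uf_i$. By (3), $|\nabla g|^2\le ng^2$, and in case (L) also $|\partial_lg|\le g$. We claim that for every $\alpha$-admissible $\Sigma$, at every point,
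$$\operatorname{tr}\big((\Sigma-I)\nabla^2g\big)\le2n\alpha^\gamma g,\qquad\operatorname{tr}\big((\Sigma-I)\nabla^2(g^2)\big)\le8n\alpha^\gamma g^2.\tag{10}$$

Mollification preserves (L) and (S), so it suffices to consider smooth $S_i$. Then
$$\nabla^2f_i=\varphi''(S_i)\nabla S_i\nabla S_i^{\mathsf T}+\varphi'(S_i)\nabla^2S_i.$$
In case (L), the second matrix is diagonal and $\Sigma-I$ has zero diagonal. Only the first matrix contributes to the trace, and it contributes at most $2\alpha nf_i$.

In case (S), $\nabla^2f_i\succeq-f_i\Theta_i$ and $0\preceq I-\Sigma\preceq I$. By Hölder's inequality for matrices, the trace is at most
$$f_i\operatorname{tr}((I-\Sigma)\Theta_i)\le f_i(\alpha n)^{1-1/r}n^{1/r}=n\alpha^\gamma f_i.$$

Applying $P_u$ gives the first inequality in (10). The second follows from $\nabla^2(g^2)=2\nabla g\nabla g^{\mathsf T}+2g\nabla^2g$. For fixed $\Sigma$, each inequality is linear in the function being differentiated, so it persists under further Gaussian smoothing.

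**Step 3: The process.** Time $s$ runs over $[0,U]$, and $u=U-s$ is the time remaining. Put
$$Z^*=2^{16}\mu,\qquad\alpha(u)=\frac{24Z^*}{n}\sqrt u\,e^{-\kappa u/2},$$
$$w(u)=\frac{24u}{1+\kappa u},\qquad J(s)=\int_0^s\alpha(U-s')^\gamma\,ds'.$$
For small enough $c_0$ we have $\alpha\le\frac12$ and $J\le\ln2$, whatever the value of $U$. Note that
$$\frac{12}{w}=\frac{\omega'}{\omega},\qquad\frac{Z^*w}{n\omega}\le\alpha.\tag{11}$$

Define $q_i(s,x)=4e^{-J(s)}P_uf_i(x)$ and $\psi(q)=q^2/(1-q)^2$. Wherever all $q_i<1$, define
$$Z=\omega(u)\sum_i\psi(q_i),\qquad A=\frac{w(u)}n\sum_i\frac{\nabla q_i\nabla q_i^{\mathsf T}}{(1-q_i)^2}.$$
When $Z\le Z^*$, the gradient bounds of Step 2 and (11) show that $A$ meets the hypothesis of Step 1 with $\alpha=\alpha(u)$.

Let $B$ be a standard Brownian motion in $\mathbb R^n$, and solve
$$d\xi_s=n^{-1/2}\Sigma_s^{1/2}dB_s,\qquad\xi_0=0.$$
Here $\Sigma_s=\Sigma(A(s,\xi_s))$ until the first time $\tau<U$ at which $Z$ reaches $Z^*$, and $\Sigma_s=I$ afterwards. If there is no such time, set $\tau=U$.

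This process is well defined. Initially $q_i\le\frac12$, so
$$Z_0\le64\,\omega(U)m(U)<Z^*.$$
On compact subintervals of $[0,U)$, the condition $Z\le Z^*$ keeps every $q_i$ away from one. The coefficients are therefore bounded and locally Lipschitz up to $\tau$. Since $\Sigma_s\preceq2I$, the solution extends continuously to time $U$. We take $\xi=\xi_U$.

**Step 4: Proof of (a).** The matrix $\Sigma_s$ is $\alpha(u)$-admissible at all times. By Itô's formula and (10), the drift of $q_i(s,\xi_s)$ is
$$-\alpha^\gamma q_i+\frac1{2n}\operatorname{tr}\big((\Sigma_s-I)\nabla^2q_i\big)\le0.$$
Likewise, for fixed $s<U$ and $u=U-s$, the process
$$e^{-4J(s')}P_{s-s'}[(P_uf_i)^2](\xi_{s'}),\qquad 0\le s'\le s,$$
is a nonnegative supermartingale. Therefore
$$\mathbb E\sum_iq_i(s,\xi_s)^2\le256\,m(u).\tag{12}$$

Before $\tau$, the gradient bound and (9) control the quadratic variation rate of $q_i$:
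$$V_i=\tfrac1n\nabla q_i^{\mathsf T}\Sigma_s\nabla q_i\le\min\{2q_i^2,\ (1-q_i)^2/w\}.$$
We have $\psi'\ge0$ and $\psi''(q)=(2+4q)/(1-q)^4$. Use the first bound on $V_i$ when $q_i\le\frac12$, and the second otherwise. The drift of $\psi(q_i)$ is then at most
$$\tfrac12\psi''(q_i)V_i\le64q_i^2+\frac{12}{w}\psi(q_i).$$
By (11), the decrease of $\omega(U-s)$ cancels the last term. So the drift of $Z$ is at most $64\,\omega(u)\sum_iq_i^2$. Optional stopping, (12) and (4) now give
$$Z^*\,\mathbb P[\tau<U]\le64\,\omega(U)m(U)+2^{14}\int_0^U\omega(u)m(u)\,du\le2^{14}\mu.$$

Thus $\tau=U$ with probability at least $\frac34$. On that event $q_i<1$ throughout $[0,U)$. By continuity, $f_i(\xi)\le e^{J(U)}/4\le\frac12$, and hence $S_i(\xi)>0$ for every $i$.

**Step 5: Proof of (b) and (c).** Following [14], define the adapted process
$$\beta_s=\int_0^s\frac{\Sigma_{s'}^{1/2}-I}{U-s'}\,dB_{s'}.$$
By the Itô isometry and (8),
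$$\mathbb E\int_0^U|\beta_s|^2ds=\int_0^U\frac{\mathbb E\|\Sigma_s^{1/2}-I\|_{\rm HS}^2}{U-s}\,ds\le\int_0^\infty\frac{4n\alpha(u)}u\,du\le C\mu.$$
Integration by parts gives
$$\int_0^s\beta_{s'}\,ds'+(U-s)\beta_s=\sqrt n\,\xi_s-B_s.$$
Since $(U-s)\beta_s\to0$ in $L^2$ as $s\uparrow U$, we obtain $\sqrt n\,\xi=B_U+\int_0^U\beta_s\,ds$.

Brownian motion with an adapted drift $\beta$ has relative entropy at most $\frac12\mathbb E\int|\beta_s|^2ds$ with respect to Wiener measure [16]. Data processing gives (b).

Each coordinate of $\xi_s$ is a continuous martingale with total quadratic variation at most $2U/n$. The exponential martingale bound and a union bound give (c). ∎

### B. Proof of Theorem 1

By continuity of measure, it suffices to treat finite lists. Decreasing $c$ if necessary, we may assume that $n$ is large and $N\le n$. Put
$$a_i=\ell_i-\tfrac12\ln n-\ln N,\qquad S_i(g^n)=2\Big(a_i-\sum_l\imath(T(g_l),y_{il})\Big).$$
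The event in (5) is $\{S_i(G^n)>0\text{ for all }i\}$.

By (A1), $\imath$ is bounded and $\jmath\circ T$ is $\lambda L$-Lipschitz. So (L) holds with $b=4\lambda L$. We apply Lemma 1 with $U=n$.

Let $\eta_i=\mathbb E[f_i(G^n)+f_i(G^n)^2]$ and $z_i=\imath_n(X^n,y_i^n)-a_i$. Then
$$f_i+f_i^2\le C\min\{e^{2z_i},e^{z_i/2}\}.$$
We bound $\eta_i$ in two ways.

First, (A2), (A3) and the boundedness of $\imath$ give
$$(\mathbb Ee^{\imath(X,y)/2})^2\le1-\operatorname{Var}e^{\imath(X,y)/2}\le1-c$$
uniformly in $y$. Since $\ell_i\ge0$, there is $\chi>0$ such that
$$\eta_i\le Cn^{3/4}(1-c)^{n/2}\le e^{-\chi n}.\tag{13}$$

Second, tilt the law of $X^n$ by $e^{\imath_n(X^n,y_i^n)}$. The normalizing constant is at most one by (A2). Under the tilted law, $z_i+a_i$ is a sum of independent bounded variables whose variances are bounded below. By the Berry–Esseen theorem, $z_i$ falls in any unit interval with probability at most $C/\sqrt n$. Therefore
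$$\eta_i\le Ce^{-a_i}\,\tilde{\mathbb E}\,e^{-|z_i|/2}\le\frac{Ce^{-a_i}}{\sqrt n}=CNe^{-\ell_i},\tag{14}$$
and $\sum_i\eta_i\le CN$.

Write $\varsigma=u/n$. Nelson's hypercontractive inequality [17], with correlation $\sqrt{1-\varsigma}$, gives
$$P_{n-u}[(P_uf_i)^2](0)\le\big(\mathbb Ef_i(G^n)^{2-\varsigma}\big)^{2/(2-\varsigma)}\le\eta_i^{1+\varsigma/2}.$$
By (13) and (14), $m(u)\le CNe^{-\chi u/2}$. Also $P_nf_i(0)\le\eta_i\le\frac18$. Thus Lemma 1 applies with $\kappa=\chi/2$ and $\mu=CN$, provided $N\le cn$.

Let $\pi$ be the probability in (5). Parts (a) and (b) of the lemma and data processing give
$$\tfrac34\ln(1/\pi)-\ln2\le C_0\mu.$$
Since $N\ge1$, this proves (5). ∎

### C. Proof of Theorem 2

Here $Y^\star$ is uniform, $\jmath\equiv R(D)$, and $\lambda$ is determined by requiring that $\rho$ have mean $D$ under the density proportional to $e^{-\lambda\rho}$. Conditions (A1)–(A3) hold, with $T$ the Gaussian distribution function taken modulo one.

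Let $v_n'$ be the probability of a ball of radius $nD-1$. Tilting to the density above, and applying the Berry–Esseen theorem on intervals of large fixed length, gives
$$\frac{c\,e^{-nR(D)}}{\sqrt n}\le v_n'\le v_n\le\frac{C\,e^{-nR(D)}}{\sqrt n}.\tag{15}$$

*Part (a).* A uniformly placed ball covers, on average, a fraction $v_n$ of any given set. The greedy ball covers at least as much, so $\pi^{\rm gr}(M)\le(1-v_n)^M$.

For the lower bound with $Mv_n\le\frac12$, the union bound gives $\pi^*(M)\ge e^{-2Mv_n}$. Otherwise, apply Theorem 1 with $\ell_i=\ln M$ and parameter $\max\{1,Me^{-nR(D)}/\sqrt n\}$. By (15), this parameter is at most $CMv_n$. On the event in (5), every one of the $M$ distortions exceeds $nD$. This proves (6).

*Converse in (b).* By (2), it suffices to bound $nR^*$. Put $N'=\min\{N,n\}$, and define $a$ by
$$2e^av_n=N'\min\{c_1,1/(2C_1)\}.$$
At most $2e^a$ strings have length at most $a$. By (6), every code satisfying (1) has
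$$\mathbb P[\ell>a]\ge e^{-N'/2}-\epsilon\ge e^{-N'/2}-e^{-N'}\ge e^{-2N'}.$$
Its cost is therefore at least $a-2N'/t\ge a-2$. Now use (15).

*Achievability in (b).* By (2), it suffices to construct prefix codes. Suppose first that $N<\infty$, and let $M=\lceil N/v_n\rceil$.

If $N=\ln(1/\epsilon)$, use a fixed-length code for the first $M$ greedy balls. Its excess distortion probability is at most $e^{-N}=\epsilon$.

If $N=t$, divide the greedy list into blocks of size $M$, numbered $j=0,1,\dots$. Encode the first ball containing $X^n$ by writing $j$ in unary, followed by the position within the block. The excess distortion probability is zero, and block $j$ is used with probability at most $e^{-jt}$. The cost is at most
$$\ln(2M)+\frac1t\ln\sum_{j\ge0}2^{t(j+1)}e^{-jt}\le\ln M+C.$$

It remains to cover the whole torus, which we do as in [8]. Take a grid of at most $(Cn)^n$ points such that moving to the nearest grid point changes every distortion by at most one. By the union bound, $Cn\ln n/v_n'$ random balls of radius $nD-1$ cover the grid with positive probability. The concentric balls of radius $nD$ then cover the torus. A fixed-length code for these balls, together with (15), completes the proof of (7). ∎

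### D. Proof of Theorem 3

Constants in this proof depend only on $p$. Every covering has density at least one, so we may assume that $n$ is large. Put
$$\rho(a)=\frac{|a|^p}p,\qquad S(z)=\sum_l\rho(z_l)-\frac np,\qquad K=\{S\le0\}=n^{1/p}B_p^n,\qquad f=\varphi(2S).$$
Suppose that the translates $K+y$, $y\in\mathcal C$, cover $\mathbb R^n$ with lower density
$$\theta=\liminf_{a\to\infty}\frac{|K|\,\#(\mathcal C\cap[-a,a]^n)}{(2a)^n}\le n.$$
We shall find an uncovered point if $\theta/n$ is small.

**Step 1: Decay under the heat flow.** With $\zeta=\int_{\mathbb R}e^{-\rho}$,
$$|K|=\frac{\zeta^n(n/p)^{n/p}}{\Gamma(1+n/p)}\asymp\frac{\zeta^ne^{n/p}}{\sqrt n}.\tag{16}$$
By homogeneity, $|\{S\le s\}|\le|K|e^s$ for all real $s$. Hence $\int(f+f^2)\le C|K|$.

Let $E(u)=\|P_uf\|_2^2$, so that $E'(u)=-\frac1n\|\nabla P_uf\|_2^2$. Nash's inequality [18, Ch. 6] states that
$$\|g\|_2^{2+4/n}\le\frac2{\pi en}\|\nabla g\|_2^2\,\|g\|_1^{4/n}.$$
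It gives $E'\le-E\cdot(E/\|f\|_1^2)^{2/n}$. Since $|K|\le C^n$, there is $\kappa\in(0,1]$ such that $E'\le-\kappa E$ as long as $E\ge|K|e^{-n}$. Therefore
$$E(u)\le C|K|e^{-\kappa u}\qquad(0\le u\le n).\tag{17}$$
Set
$$U=\frac3\kappa\ln n,\qquad\delta=\frac{(\ln n)^2}{\sqrt n},\qquad K'=(1+\delta)K.$$

**Step 2: Regular minorants.** We construct a set $\mathcal E\subset K'$ with $|\mathcal E|\le n^{-3}|K|$, and for each $z\in K'\setminus\mathcal E$ a function $S_z(h)\le S(z+h)$, with two properties. Every finite family of the functions $2S_z$ is regular, with parameters depending only on $p$. Moreover, $f_z=\varphi(2S_z)$ satisfies
$$P_{U-u}[(P_uf_z)^2](0)\le\bar m(u,z):=8P_{U-u}[(P_uf)^2](z)+2n^{-3}f(z)^2.\tag{18}$$

For $p=1$, take $\mathcal E=\emptyset$ and $S_z(h)=S(z+h)$. Condition (L) holds, and (18) is immediate. For the rest of this step let $p>1$.

*The exceptional set.* We define a weight $W$ and an exponent $\nu$.

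- If $p<2$, choose $r>1$ with $(2-p)r<1$. Put $W(a)=\max\{|a|,\delta\}^{(p-2)r}$ and $\nu=1-(2-p)r/2$.
- If $p\ge2$, put $r=2$, $W(a)=(1+|a|)^{2p-2}$ and $\nu=p/(2p-2)$.

In both cases $\frac12<\nu\le1$. For a large constant $C_2$, let
$$\mathcal E=\Big\{z\in K':\sum_lW(z_l)>C_2n\Big\}.$$

Under the density $e^{-\rho}/\zeta$, for small enough $c$,
$$\mathbb E\exp\big(cn^{\nu-1}W1_{\{W\le n\}}\big)\le\exp(Cn^{\nu-1}),\qquad\mathbb P[W>n]\le Ce^{-cn^\nu}.$$
For $p<2$ this follows from $W\le n^{1-\nu}$ and $\mathbb EW\le C$. For $p\ge2$ it follows from $\mathbb Ee^{2cW^\nu}<\infty$ and from $n^{\nu-1}W\le W^\nu$ on $\{W\le n\}$.

By Chernoff's bound, the product density gives $\mathcal E$ probability at most $e^{-cn^\nu}$. On $K'$ we have $\sum_l\rho(z_l)\le n/p+Cn\delta$. So (16) yields
$$|\mathcal E|\le C\sqrt n\,|K|\,e^{Cn\delta-cn^\nu}\le n^{-3}|K|.$$

*The minorants.* If $p<2$ and $|a|\le2\delta$, let $\rho_a\equiv0$. Otherwise, let $\rho_a(h)=\rho(a+h)$ for $|h|\le\delta$, extended by the tangent lines at $\pm\delta$. Each $\rho_a$ is a convex $C^1$ minorant of $\rho(a+\cdot)$, with
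$$|\rho_a'|\le(1+|a|)^{p-1},\qquad\rho_a''\le CW(a)^{1/r}\quad\text{a.e.}$$
Put $S_z(h)=\sum_l\rho_{z_l}(h_l)-n/p$.

For $z\in K'\setminus\mathcal E$ we have $\sum_l(1+|z_l|)^{2p-2}\le Cn$. When $p<2$, this follows from $z\in K'$ and $2p-2\le p$. Thus $2S_z$ satisfies (S), with $\Theta=C\operatorname{diag}(W(z_l)^{1/r})$.

*Proof of (18).* Suppose $\|h\|_\infty\le\delta$. If $p\ge2$, then $S_z(h)=S(z+h)$. If $p<2$, at most $Cn\delta^{(2-p)r}$ coordinates have $|z_l|\le2\delta$, and so
$$S(z+h)-S_z(h)\le Cn\delta^{p+(2-p)r}\to0.$$
In both cases, (3) gives $f_z(h)\le2f(z+h)$.

For arbitrary $h$, the convexity of $S_z$ and (3) give $f_z(h)\le2f(z)e^{2|\langle\nabla S_z(0),h\rangle|}$. If $h\sim\mathcal N(0,\frac UnI)$, this inner product has variance at most $C\ln n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[f_z(h)^21_{\{\|h\|_\infty>\delta\}}\big]\le f(z)^2\,n^C\big(2ne^{-n\delta^2/(2U)}\big)^{1/2}\le n^{-3}f(z)^2.$$
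Now use $f_z(h)\le2f(z+h)+f_z(h)1_{\{\|h\|_\infty>\delta\}}$, and apply Jensen's inequality to the second term. This proves (18).

**Step 3: The starting point.** By (17) and $e^{-\kappa U}=n^{-3}$, we have $\int\bar m(u,z)\,dz\le C|K|e^{-\kappa u}$ for $u\le U$. Hence the compactly supported function
$$F(z)=1_{K'}(z)\Big(n^21_{\mathcal E}(z)+n^2\bar m(U,z)+\int_0^U\omega(u)\bar m(u,z)\,du\Big)$$
has integral at most $C|K|$. Averaging over large cubes gives a point $x$ with
$$\sum_{y\in\mathcal C}F(x-y)\le C\theta\le Cn.\tag{19}$$

Consider the finitely many $y\in\mathcal C$ with $x-y\in K'$. By (19), none has $x-y\in\mathcal E$. For the regular family $\{2S_{x-y}\}$, (18) and (19) give $m(U)\le C/n$. In particular, $P_Uf_{x-y}(0)\le\frac18$ for each such $y$. Since $\omega(U)\le n^2$, the left side of (4) is at most $C\theta$.

If $\theta\le c_pn$ with $c_p$ small enough, Lemma 1 applies. By parts (a) and (c), there is $h$ with $\|h\|_\infty\le\delta$ and
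$$S(x-y+h)\ge S_{x-y}(h)>0$$
for all these $y$.

For every other $y\in\mathcal C$ we have $x-y\notin(1+\delta)K$, while $h\in\delta K$. So $x+h-y\notin K$ for those $y$ as well. The point $x+h$ is uncovered, which is a contradiction. ∎

## VII. Discussion

### A. The Two Kinds of Distortion Balls

Let $\tilde{\mathcal B}(x^n)$ be the set of reproductions within distortion $nD$ of $x^n$. The natural cost built from these balls is
$$\inf_Q\frac1t\ln\mathbb E\big[Q(\tilde{\mathcal B}(X^n))^{-t}\big],$$
where $Q$ ranges over reproduction distributions. In the setting of Theorem 2, Jensen's inequality and the uniform choice of $Q$ show that it equals $\ln(1/v_n)$ for every $t$.

By (7), $G^{D,0}_{1/(1+t)}(X^n)$ exceeds this value by $\ln t+O(1)$ for $1\le t\le n$. This answers the question of [3] for these sources, up to a constant. The two quantities stay within a bounded distance at fixed $t$, and they separate without bound as $t$ grows.

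### B. Limits of the Results

Condition (A1) is used to make arbitrarily small moves in the source space. Together with (A3), it excludes finite source alphabets. The corresponding statements for Hamming distortion are not proved here.

We have not determined the best constant $C_1$ in (6). At $t=\infty$ and $\epsilon=0$, a gap of $\ln\ln n$ remains in (7). It corresponds to the factor $\ln n$ between Theorem 3 and Rogers' upper bound. Finally, the restriction $p<\infty$ in Theorem 3 is necessary, since cubes tile space.
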